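# Estimating the Unseen without Linear Programming: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Valiant and Valiant showed that $O(n/\log n)$ samples determine a distribution on $n$ elements, up to relabeling, to any constant accuracy in relative earthmover distance. We give a short proof of their theorem, using an explicit estimator in place of their linear program. For sufficiently large $n$ and $1\le c\le\log n$, the estimator takes $cn/\log n$ samples, runs in time linear in that number, and has error $O(1/\sqrt c)$ with probability at least $1-e^{-\sqrt n}$. The analysis comes down to two second-moment computations, one by Parseval's identity and one by the variance of a binomial. Beyond elementary facts, it uses only the bounded differences inequality.

## 1 Introduction

How much machinery does it take to describe the elements that a sample has missed? Valiant and Valiant [13, Theorem 1] proved the following for every constant $c>1$ and all sufficiently large $n$. From $cn/\log n$ samples of a distribution on $n$ elements, one can compute in linear time a distribution within relative earthmover distance $O(\log c/\sqrt c)$ of the truth, with failure probability at most $e^{-n^{0.03}}$. This one reconstruction yields estimates of entropy, support size, and every other property that is continuous in that metric.

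Their estimator solves a linear program. Its analysis passes to Poisson samples, chooses a threshold with little mass nearby, and constructs a feasible point on a special mesh. It then compares any two feasible points by moving their mass into "Chebyshev bumps", and bounds the cost by a case analysis of the bumps' decay.

We show that a short argument suffices. With suitable bumps, the mass in each bump can be read off from the numbers of singletons in prefixes of the sample. The estimator simply reports these masses, so there is no program to solve and no feasible point to construct. Our bumps are also nonnegative, so their cost is controlled by a second moment, which Parseval's identity supplies. We need no Poisson approximation, no decay estimates, and no theorem from approximation theory.

We recover every guarantee of [13, Theorem 1], with a different algorithm. We make no claim about the solutions of the particular linear program in [13].

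### 1.1 Historical Background

The use of singletons to estimate unseen mass is due to Good and Turing [3], and Efron and Thisted [2] brought linear programming to the subject. Paninski [12] showed nonconstructively that entropy can be estimated from $o(n)$ samples. Valiant and Valiant [13, 14] established that $n/\log n$ is the right order.

Their later work removes the factor $\log c$ [17] and treats a truncated metric with no support bound [16], still using linear programs and Chebyshev bumps. Thus the rate $1/\sqrt c$ is not new, and our contribution is the proof. Hao and Orlitsky [6] obtain the truncated guarantee for a variant of profile maximum likelihood.

A second line of work uses polynomial approximation, first for individual properties [7, 19] and then for the sorted vector of probabilities. Han, Jiao and Weissman [4] match moments on many intervals, Han and Shiragur [5] obtain stronger concentration, and Ma and Yang [9] analyze nonparametric maximum likelihood. Related Chebyshev moment methods appear in [1, 11]. These reconstructions solve optimization problems and rely on Jackson-type approximation theorems. Their guarantees for the whole distribution are in sorted $\ell_1$ or ordinary earthmover distance, which does not control the distance considered here (Example 3).

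Several of our ingredients come from earlier work.

- Moving mass into polynomial bumps, and trusting the empirical probabilities of frequent elements, are ideas of [13].
- Lyu and Huang [8] estimate entropy in a stream from equally spaced prefixes, using polynomials in $(1-x)^b$ and building on an identity of Zhang [20]. We use the same change of variable.
- Our bumps are a discretized Fejér–Korovkin kernel. This is the "Jackson kernel" with which the kernel polynomial method reconstructs densities from moments [18].
- Summing a pointwise error through $\sum_i\sqrt{p(i)}\le\sqrt n$ appears in [4] and [1].

### 1.2 Definitions and Examples

Logarithms are natural, and all implied constants are absolute.

**Definition 1.** The *histogram* of a finitely supported distribution $p$ lists its nonzero probabilities with their multiplicities. Its *mass variable* is $X=p(\xi)$, where $\xi$ is drawn from $p$. The distribution function of $X$ is
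$$F_p(t)=\sum_{i:\,p(i)\le t}p(i).$$

**Definition 2** ([13])**.** The *relative earthmover distance* $R(p,q)$ is the least cost of turning the histogram of $p$ into that of $q$, when moving a unit of probability mass from $x$ to $y$ costs $|\log(x/y)|$. Equivalently, it is the minimum of $\mathbb E|\log(X/Y)|$ over couplings of the two mass variables.

**Example 3.** Let $p$ be uniform on $[n]$, and form $q$ by merging $\epsilon n$ of its elements into one. The $\ell_1$ distance is at most $2\epsilon$, whereas $R(p,q)=\epsilon\log(\epsilon n)$.

For $x,y>0$ we have $|\log(x/y)|=\int_0^\infty|\mathbf 1[x\le t]-\mathbf 1[y\le t]|\,dt/t$. Hence any two jointly distributed positive random variables satisfy
$$\int_0^\infty\big|\Pr[X\le t]-\Pr[Y\le t]\big|\,\frac{dt}t\le\mathbb E|\log(X/Y)|.\tag{1}$$
Equality holds when $X$ and $Y$ are coupled by their quantiles, since the two events are then nested. This gives the familiar formula
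$$R(p,q)=\int_0^1|F_p(t)-F_q(t)|\,\frac{dt}t.\tag{2}$$

We will bound costs by comparing square roots. With $\Delta=|\sqrt x-\sqrt y|$, the inequality $\log s\le s-1$ gives
$$|\log(x/y)|\le\frac{2\Delta}{\sqrt{\min(x,y)}}=\frac{2\Delta}{\sqrt{\max(x,y)}}+\frac{2\Delta^2}{\sqrt{xy}}.\tag{3}$$

**Fact 4** (Bounded differences [10])**.** Let $f$ be a function of $r$ independent random variables that changes by at most $d$ when any one of them is replaced. Then, for every $\eta>0$,
$$\Pr[|f-\mathbb Ef|>\eta]\le2e^{-2\eta^2/(rd^2)}.$$

## 2 Results and Outline

**Theorem 1.** *There are absolute constants $C,n_0$ and a deterministic algorithm with the following property. Let $n\ge n_0$, and let $k=cn/\log n$ be an integer, where $1\le c\le\log n$. Given $k$ independent samples from a distribution $p$ on $[n]$, the algorithm returns the histogram of a distribution $q$, as a list of $O(\sqrt k)$ pairs, such that*
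$$R(p,q)\le C/\sqrt c$$
*with probability at least $1-e^{-\sqrt n}$. It runs in time $O(k)$.*

As in [13], $q$ need not be supported on $[n]$. Time is measured at unit cost per arithmetic operation, including a polylogarithmic number of evaluations of elementary functions.

**Corollary 5.** *Under the hypotheses of Theorem 1 and with the same probability, the entropies of $p$ and $q$ differ by at most $C/\sqrt c$. If also every nonzero $p(i)$ is at least $1/n$, then $\sum_i\min(1,nq(i))$ is within $Cn/\sqrt c$ of the support size of $p$.*

Indeed, the entropy is $\mathbb E\log(1/X)$, and $\sum_i\min(1,np(i))=\mathbb E\min(1/X,n)$. These are expectations of functions that are respectively $1$-Lipschitz and $n$-Lipschitz in $\log X$.

From now on $p,n,k$ are as in Theorem 1, $X$ is the mass variable of $p$, and $F=F_p$. The accuracy analysis uses the support bound only through
$$F(t)\le nt\qquad\text{and}\qquad\mathbb E X^{-1/2}=\sum_i\sqrt{p(i)}\le\sqrt n.\tag{4}$$

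### 2.1 Prefixes of the Sample

Set
$$m=\Big\lceil\frac{\log k}{10}\Big\rceil,\qquad b=\Big\lfloor\frac km\Big\rfloor,\qquad\tau=\frac1b,\qquad\psi(t)=1-(1-t)^b,\qquad V=\psi(X).$$
The function $\psi$ is strictly increasing on $[0,1]$ and satisfies $\psi(t)\le bt$.

For $0\le j<m$, let $M_j$ be the fraction of the first $jb+1$ samples that occur exactly once among those samples. Each of them does so with probability $\mathbb E(1-X)^{jb}$, so
$$\mathbb EM_j=\mathbb E(1-V)^j.\tag{5}$$
We can therefore estimate, without bias, the expectation of any polynomial in $1-V$ of degree less than $m$.

### 2.2 Outline

By (2), our task is to estimate $F$. Above the threshold $\tau$ we use the empirical distribution, which perturbs $\sqrt X$ by about $1/\sqrt k$.

Below $\tau$ we imagine rounding $V$ at random to one of $m$ fixed points. The rounding probabilities are polynomials of degree less than $m$, so (5) lets us estimate the law of the rounded variable. The rounding perturbs $\sqrt V$ by about $1/m$. Since $V$ is comparable to $bX$ in this range, it perturbs $\sqrt X$ by about $1/(m\sqrt b)$, which is of order $1/\sqrt{k\log k}$. This is the source of the logarithmic gain.

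Section 3 defines the estimator and deduces Theorem 1 from a lemma about the rounding and one proposition for each range. These are proved in Appendices A–C.

## 3 The Estimator

Let $T_j$ be the Chebyshev polynomial of degree $j$, so that $T_j(\cos\theta)=\cos j\theta$.

**Definition 6.** Let $a_r=\sqrt{2/m}\,\sin(\pi r/m)$ for $0\le r\le m$. For $1\le\ell\le m$, let $\varphi_\ell=(2\ell-1)\pi/m$. The $\ell$th *center* and *bump* are
$$z_\ell=1-\cos\varphi_\ell,\qquad W_\ell(u)=\frac1m\sum_{r,s=1}^{m-1}a_ra_s\cos\big((r-s)\varphi_\ell\big)\,T_{|r-s|}(u).$$

Every center satisfies $z_\ell\ge2\sin^2(\pi/(2m))\ge2/m^2$.

**Lemma 7.** *Each $W_\ell$ has degree less than $m$, and the absolute values of its coefficients sum to at most $3^m$. For every $u\in[-1,1]$,*
$$W_\ell(u)\ge0,\qquad\sum_\ell W_\ell(u)=1,\qquad\sum_\ell W_\ell(u)\big(\sqrt{1-u}-\sqrt{z_\ell}\big)^2\le\frac{\pi^2}{m^2}.$$

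Write $\hat p$ for the empirical distribution of the $k$ samples, and $\hat F=F_{\hat p}$.

> **Algorithm: The Estimator**
>
> 1. For each $\ell$, replace every power $u^j$ in $W_\ell(u)$ by $M_j$. Let $\hat w_\ell$ be the result, or $0$ if the result is negative.
> 2. Define
> $$L(t)=\sum_{\ell:\,z_\ell\le\psi(t)}\hat w_\ell,\qquad G(t)=\begin{cases}\min\{L(t),\hat F(\tau)\},&0<t<\tau,\\ \hat F(t),&\tau\le t\le1.\end{cases}$$
> 3. Keep every empirical probability larger than $\tau$. For each jump of $G$ at a point $y\le\tau$, of height $w$, add $\lceil w/y\rceil$ elements that share the mass $w$ equally. Output the histogram of the resulting distribution $q$.

The function $G$ is a distribution function with at most $m+1$ jumps in $(0,\tau]$. These have total height $\hat F(\tau)$, so $q$ has total mass one.

### 3.1 Both Halves Are Accurate

For the analysis, put
$$\delta=\sqrt{\frac n{km}},\qquad\gamma=n^{-2},\qquad\eta=k^{-1/5}.$$
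Since $n/\log n\le k\le n$, we have
$$m=\Theta(\log n),\qquad\frac k{2m}\le b\le\frac km,\qquad\frac1{\sqrt m}\le\delta=O(1/\sqrt c).$$
In particular, any quantity that is $O(n^{-0.01})$ is $O(\delta)$, and we call such quantities *negligible*. Note also that $\int_\gamma^1dt/t=2\log n$.

**Proposition 8.** *With probability at least $1-\frac12e^{-\sqrt n}$,*
$$\int_\gamma^\tau|L(t)-F(t)|\,\frac{dt}t=O(\delta).$$

The empirical distribution enters $G$ twice, as a cap below $\tau$ and as the estimate above $\tau$. We measure both errors together. For distribution functions $F_1,F_2$, let
$$\Phi(F_1,F_2)=\int_\gamma^\tau\big(F_1(t)-F_2(\tau)\big)_+\frac{dt}t+\int_\tau^1|F_1(t)-F_2(t)|\,\frac{dt}t.$$

**Proposition 9.** *With probability at least $1-\frac12e^{-\sqrt n}$, we have $\Phi(F,\hat F)=O(\delta)$.*

*Proof of Theorem 1.* For $t\le\gamma$ we have $\psi(t)\le b\gamma<2/m^2$, so $G(t)=0$. By (4), this range contributes at most $n\gamma=1/n$ to $\int|G-F|\,dt/t$. For $\gamma<t<\tau$, the definition of $G$ gives
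$$|G(t)-F(t)|\le|L(t)-F(t)|+\big(F(t)-\hat F(\tau)\big)_+.$$
So with probability at least $1-e^{-\sqrt n}$, the two propositions give
$$\int_0^1|G-F|\,\frac{dt}t\le\frac1n+\int_\gamma^\tau|L-F|\,\frac{dt}t+\Phi(F,\hat F)=O(\delta).$$

Step 3 moves each mass $w$ from $y$ to $w/\lceil w/y\rceil$, at cost at most $w\log(1+y/w)\le y\le\tau$. By (1), $\int_0^1|F_q-G|\,dt/t\le(m+1)\tau$, which is negligible. Now (2) yields $R(p,q)=O(\delta)=O(1/\sqrt c)$.

It remains to bound the time and the output size. Since $n\le k^2$, a two-pass radix sort renames the observed elements by integers in $[k]$ in time $O(k)$. One scan of the samples in their original order, maintaining the counts and the number of singletons, then gives $\hat p$ and every $M_j$. Given these and $\hat F(\tau)$, the bumps and the jumps of $G$ in $(0,\tau]$ take $m^{O(1)}$ further operations. Finally, distinct positive counts sum to at most $k$, so there are at most $\sqrt{2k}$ of them. The output thus has at most $\sqrt{2k}+m+1$ pairs. ∎

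## 4 A Final Remark

The paper [13] closes by asking whether $O(n/\log n)$ samples suffice for an entropy estimator that is linear in the numbers $\mathcal F(i)$ of elements seen exactly $i$ times. Its authors answered this affirmatively in [15], and the answer can also be read from our proof.

Average $M_j$ over all orderings of the sample, obtaining
$$\sum_i\frac{i\,\mathcal F(i)}k\binom{k-i}{jb}\Big/\binom{k-1}{jb}.$$
This has the same mean as $M_j$, and it changes by at most $2/k$ when a sample is replaced. The proof of Proposition 8 therefore still applies if we use these averages and omit the truncation at zero in Step 1. The entropy equals $\int_0^1F\,dt/t$, so under the hypotheses of Theorem 1 it is estimated to within $O(1/\sqrt c)$ by
$$\int_\gamma^\tau L\,\frac{dt}t+\int_\tau^1\hat F\,\frac{dt}t,$$
which is linear in $\mathcal F$.

## A The Bumps

*Proof of Lemma 7.* The degree bound is immediate. By the recurrence $T_{j+1}=2uT_j-T_{j-1}$, the absolute values of the coefficients of $T_j$ sum to at most $3^j$. Also $\sum_ra_r^2=1$, so $\frac1m(\sum_r|a_r|)^2\le1$. Together these give the coefficient bound.

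Let $A(x)=\sum_{r=1}^ma_re^{irx}$, so that $|A(x)|^2=\sum_{r,s}a_ra_s\cos((r-s)x)$. Writing $u=\cos\theta$, the addition formula for cosines gives
$$W_\ell(u)=\frac{|A(\varphi_\ell+\theta)|^2+|A(\varphi_\ell-\theta)|^2}{2m}\ge0.$$

The $m$ angles $\varphi_\ell$ are equally spaced around the circle. So for either sign and any $B(x)=\sum_{r=1}^m\beta_re^{irx}$, the cross terms cancel and we have Parseval's identity
$$\frac1m\sum_\ell|B(\varphi_\ell\pm\theta)|^2=\sum_r|\beta_r|^2.$$
Taking $B=A$ shows that $\sum_\ell W_\ell(u)=1$.

Next take $B(x)=(1-e^{ix})A(x)$. Since $a_0=a_m=0$, its coefficients are $\beta_r=a_r-a_{r-1}$ for $1\le r\le m$, and $|\beta_r|\le\sqrt{2/m}\cdot\pi/m$. Hence
$$\frac1m\sum_\ell\big|1-e^{i(\varphi_\ell\pm\theta)}\big|^2\,|A(\varphi_\ell\pm\theta)|^2\le\frac{2\pi^2}{m^2}.$$
By the triangle inequality,
$$\big|1-e^{i(\varphi_\ell\pm\theta)}\big|=\big|e^{\mp i\theta}-e^{i\varphi_\ell}\big|\ge\Big||1-e^{i\theta}|-|1-e^{i\varphi_\ell}|\Big|=\sqrt2\,\big|\sqrt{1-u}-\sqrt{z_\ell}\big|.$$
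Substituting this and averaging over the two signs completes the proof. ∎

## B The Rare Elements

*Proof of Proposition 8.* Given $X$, choose an index $\ell$ with probability $W_\ell(1-V)$, and set $Z=z_\ell$. Overall, $\ell$ is chosen with probability $w_\ell=\mathbb EW_\ell(1-V)$. We show that the sample reveals the law of $Z$, and then that $Z$ is close to $V$.

Replacing one sample changes $M_j$ by at most $2/(jb+1)$, and $M_0=1$ is constant. By Fact 4, every $M_j$ is within $\eta$ of its mean, except with probability
$$2me^{-\eta^2b/2}\le2me^{-k^{3/5}/(4m)}\le\tfrac12e^{-\sqrt n}.$$
When this holds, (5) and Lemma 7 give $|\hat w_\ell-w_\ell|\le3^m\eta\le3k^{-0.09}$. (Truncation at zero cannot increase the error, as $w_\ell\ge0$.) So replacing $L(t)$ by $\Pr[Z\le\psi(t)]$ changes the integral in the proposition by at most $6mk^{-0.09}\log n$, which is negligible.

We have $F(t)=\Pr[V\le\psi(t)]$. For $0<t\le\tau$, we also have $\psi(t)\le bt$ and $\psi'(t)\ge b(1-1/b)^{b-1}\ge b/e$, so that $1/t\le e\,\psi'(t)/\psi(t)$. Substituting $v=\psi(t)$ and applying (1) gives
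$$\int_\gamma^\tau\big|\Pr[Z\le\psi(t)]-F(t)\big|\,\frac{dt}t\le e\,\mathbb E|\log(Z/V)|.$$

Let $\Delta=|\sqrt Z-\sqrt V|$. Lemma 7 says that $\mathbb E[\Delta^2\mid X]\le\pi^2/m^2$, and hence $\mathbb E[\Delta\mid X]\le\pi/m$. Using (3) and $Z\ge2/m^2$,
$$\mathbb E\big[\,|\log(Z/V)|\;\big|\;X\big]\le\frac{2\pi}{m\sqrt V}+\frac{2\pi^2/m^2}{\sqrt{2V/m^2}}\le\frac{21}{m\sqrt V}.$$
Finally, $(1-X)^b\le1/(1+bX)$ implies $V^{-1/2}\le1+(bX)^{-1/2}$. By (4),
$$\mathbb E|\log(Z/V)|\le\frac{21}m\Big(1+\sqrt{n/b}\Big)=O(\delta).\qquad∎$$

## C The Frequent Elements

*Proof of Proposition 9.* We bound the mean of $\Phi(F,\hat F)$ and then show concentration.

Let the samples be $\xi_1,\dots,\xi_k$, and put $X_s=p(\xi_s)$ and $Y_s=\hat p(\xi_s)$. Then $\hat F(t)=\frac1k\sum_s\mathbf 1[Y_s\le t]$. The corresponding average $\tilde F(t)=\frac1k\sum_s\mathbf 1[X_s\le t]$ has mean $F(t)$ and variance at most $1/k$. Therefore
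$$\mathbb E\Phi(F,\hat F)\le\mathbb E\Phi(\tilde F,\hat F)+\frac{2\log n}{\sqrt k},$$
and the last term is negligible.

Consider $\Phi$ on a pair of unit steps $\mathbf 1[x\le t]$ and $\mathbf 1[y\le t]$. Both integrands are at most $|\mathbf 1[x\le t]-\mathbf 1[y\le t]|$, and both vanish if $x,y\le\tau$. Since $\Phi$ is jointly convex and the pairs $(X_s,Y_s)$ are identically distributed,
$$\mathbb E\Phi(\tilde F,\hat F)\le\mathbb E\Big[\,|\log(X_1/Y_1)|\cdot\mathbf 1[\max(X_1,Y_1)>\tau]\Big].\tag{6}$$

Given $\xi_1$, the count $kY_1$ is distributed as $1+\mathrm{Bin}(k-1,X_1)$. Hence
$$\mathbb E[(Y_1-X_1)^2\mid\xi_1]=\frac{(k-1)X_1(1-X_1)+(1-X_1)^2}{k^2}\le\frac{X_1+1/k}k.$$
As $(\sqrt{X_1}+\sqrt{Y_1})^2\ge X_1+1/k$, the difference $\Delta=|\sqrt{X_1}-\sqrt{Y_1}|$ satisfies $\mathbb E[\Delta^2\mid\xi_1]\le1/k$.

When $\max(X_1,Y_1)>\tau$, inequality (3) and $Y_1\ge1/k$ give
$$|\log(X_1/Y_1)|\le\frac2{\sqrt\tau}\Big(\Delta+\Delta^2\big(X_1^{-1/2}+\sqrt k\big)\Big).$$
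Using (4), $k\tau\ge m$ and $k\le n$, the right side of (6) is thus at most
$$\frac2{\sqrt\tau}\Big(\frac1{\sqrt k}+\frac{\sqrt n+\sqrt k}k\Big)=\frac{4+2\sqrt{n/k}}{\sqrt{k\tau}}\le6\delta.$$

For concentration, suppose that one element's count changes between $N$ and $N+1$. Then $\hat F(t)$ is unchanged if $kt<N$, changes by $N/k$ if $N\le kt<N+1$, and changes by $1/k$ if $kt\ge N+1$. Thus $\hat F(\tau)$ changes by at most $\tau$, and the first integral in $\Phi(F,\hat F)$ changes by at most $2\tau\log n$. The second changes by at most $(1+2\log n)/k$, since $N\log(1+1/N)\le1$ for $N\ge1$.

Replacing one sample alters at most two counts, so it changes $\Phi(F,\hat F)$ by $O(\log^2n/k)$. By Fact 4, $\Phi(F,\hat F)$ is within the negligible amount $\eta$ of its mean, except with probability
$$2\exp\big(-\Omega(k^{3/5}/\log^4n)\big)\le\tfrac12e^{-\sqrt n}.\qquad∎$$
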